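# Inherited Identifiability: Exact Environment Complexity of Causal VAEs with Root-Only Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiable variational autoencoders need a number of environments that grows with the latent dimension. Wang and Zhou proposed that a causal VAE needs shifts only on its $r$ root nodes, because each parent acts as an environment for its children. Their theorem is false as stated, since a decoder can read a latent parent and undo its effect. We ask when a parent can nevertheless replace an environment. Let the causal mechanisms be Matérn fields of smoothness $\nu>1$, and let the decoder be any $C^\beta$ embedding. For $\beta<\nu$, no number of root environments suffices once there are two non-root nodes. For $\nu<\beta<\nu+\frac12$, exactly $r+1$ environments are necessary and sufficient on every DAG without isolated nodes. They identify all exogenous noises, the graph, and the latent variables up to surrounding parents. The upper threshold is also sharp: for $\nu+\frac12<\beta<\nu+1$, some graphs with arbitrarily many roots need exactly two environments.

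**CCS Concepts:** Computing methodologies → Learning latent representations; Causal reasoning and diagnostics.

**Keywords:** Identifiability, Variational Autoencoder, Causal Representation Learning, Environment Complexity

## 1 Introduction

A generative model supports causal reasoning only if the data determine its latent variables. With a flexible decoder, this usually requires data from several environments that together perturb nearly every latent mechanism. In applications, environments often change only a few upstream factors.

The C-iVAE model of Wang and Zhou [17] addresses this situation. Its environments act on the roots of a latent DAG. Identifiability is then meant to pass down the graph, with each identified parent serving as an auxiliary variable for its children.

The induction in [17, Appendix B] has a gap. It invokes the iVAE theorem [9], which requires a decoder that does not depend on the auxiliary variable. A latent parent is an input of the decoder, so the decoder can reparametrize the children differently at each parent value.

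This raises a question: **when can a latent parent replace an environment, and how many real environments are then needed?** We show that a parent can do so when the mechanisms respond to it more roughly than the decoder can. Our contributions are the following.

1. **Inheritance.** If the decoder is smoother than the mechanisms by any margin, $r+1$ root environments identify a model of any size and depth (Theorem 5.1).
2. **Matching lower bounds.** A rougher decoder defeats any number of environments. If the margin is below half a derivative, every root must be shifted and $r$ environments are too few (Theorem 5.2).
3. **A second threshold.** Above half a derivative, identification can pass from a shifted root to an unshifted one through a common child (Theorem 5.3).

## 2 Related Work

We group earlier results by their source of identifiability.

### 2.1 Auxiliary Variables

Nonlinear ICA is not identifiable, because latent distributions have many measure-preserving automorphisms [7]. Our counterexamples adapt that construction. Modulating all sources restores identifiability [6, 9], and our treatment of the roots follows those arguments. When only some sources change, Kong et al. [11] identify them individually and identify the rest as a block.

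### 2.2 Causal Representation Learning

Results for nonparametric decoders typically intervene on all or almost all nodes, whether the graph is known [19] or unknown [8, 16]. Multi-node interventions give logarithmic environment counts in linear [12] and nonlinear [21] models, but they also target non-root nodes.

With general environments, Zhang et al. [20] recover the moral graph. The closest result is that of Ng et al. [14]. For Gaussian additive and heteroscedastic models, they recover the DAG, and they recover the latents up to the surrounding-parent ambiguity of [8]. Their environment count is at least linear in the latent dimension, and their non-root mechanisms change. We obtain that conclusion with fixed non-root mechanisms and $r+1$ environments, assuming roughness in place of change.

### 2.3 Restricted Decoders and Singular Densities

One distribution gives partial or full identification for linear [18] or piecewise affine [10] decoders. The idea that a smooth decoder cannot hide singularities of a density appears in Barin-Pacela et al. [1] and in Manring and Huang [13]. We work in the range $\beta<\nu+1$, where that principle fails. There a decoder can locally flatten the entire density, and one distribution never suffices.

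## 3 Preliminaries

### 3.1 DAG-Structured Prior

Let $\mathcal G$ be a DAG on $d$ nodes, with root set $L_0$ of size $r$. In environment $e\in\{0,\dots,E-1\}$, the prior $p_e$ has independent nondegenerate Gaussian roots whose means and variances depend on $e$. Every other node satisfies

$$z_j=\mu_j(z_{\mathrm{Pa}(j)})+\exp\big(\ell_j(z_{\mathrm{Pa}(j)})\big)\,\varepsilon_j, \tag{1}$$

with independent standard normal noises. We call $\mu_j$ and $\ell_j$ the *mechanisms*. This is the prior of [17], with its constant node embeddings absorbed into the mechanisms. For a root, $\varepsilon_i$ denotes $z_i$ standardized in environment $0$. We regard each $\varepsilon_j$ as a function of $z$.

We observe $e$ and $x=f(z)+\eta$. The independent noise $\eta$ may be zero, and it has a known law whose characteristic function never vanishes. Two models are *equivalent* if $x$ has the same law under both in every environment. Hats mark the second model.

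The *surrounding parents* of $j$ are

$$\mathrm{Sur}(j)=\{i\in \mathrm{Pa}(j): i\in\mathrm{Pa}(k)\text{ for every child }k\text{ of }j\}.$$

### 3.2 Smoothness

We write $C^\beta$ for the local Hölder class. A function $u$ is *$\gamma$-smooth at $s$* if $u(s+h)$ is a polynomial in $h$ plus $O(|h|^\gamma)$. It is *smoother than $\nu$ at $s$* if this holds for some $\gamma>\nu$. The latter property is preserved by sums and by $C^\beta$ changes of variables with $\beta>\nu$.

## 4 Method

This section is an informal guide to the proofs in the appendices.

### 4.1 Parent Increments as Environments

Suppose that an ancestral block $s$ of latents is identified. Move $s$ by $h$ and compare the conditional laws of the remaining latents. Apart from polynomial terms, the decoder changes by $|h|^\beta$ and the mechanisms change by about $|h|^\nu$. If $\beta>\nu$, the decoder is effectively fixed while the prior varies, as the iVAE argument requires.

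The Jacobian has only $\beta-1$ derivatives and can mask this signal in the density. We therefore compare integrals against smooth test functions.

### 4.2 Averaging over Unidentified Parents

These integrals average each mechanism over its unidentified parents. Averaging gains half a derivative, as in velocity averaging [5]. The leading signal therefore comes from the nodes whose parents are all identified, which permits an induction down the graph.

The same gain explains the second threshold. Below $\nu+\frac12$, the decoder can absorb every averaged mechanism. Above it, a mechanism with one unidentified parent remains visible and can reveal that parent.

## 5 Theoretical Properties

Fix $\nu>1$ and $\beta\ge1$. A model is *admissible* if it satisfies two conditions.

- **(H1)** The decoder $f:\mathbb R^d\to\mathbb R^n$ is a $C^\beta$ embedding with closed image.
- **(H2)** Each mechanism is $C^\alpha$ for all $\alpha<\nu$. Its antiderivative from $0$ in any one argument is jointly $C^\gamma$ for some $\gamma>\nu$.

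Smooth mechanisms satisfy H2, and its second part is automatic for nodes with one parent. Competing models need only be admissible. For the true model we also use the following conditions.

- **(H3)** The mechanisms are independent. Each is a fixed $C^\infty$ function plus a centered stationary Gaussian field. The field's spectral density lies between two positive multiples of $(1+|\xi|)^{-2\nu-m}$, where $m$ is its number of arguments.
- **(H4)** For every root $i$, some square $(z_i-m_i)^2$ lies in the span of $1$ and the functions $\log(p_e/p_0)$.

H3 covers Matérn perturbations of arbitrarily small amplitude, and it implies H2 almost surely (Lemma A.1). H4 holds with $r+1$ environments when the root means are fixed and the precision changes have rank $r$.

Below, the true model satisfies H1 and H3, and its root parameters are nonrandom. "Almost surely" refers to the draw of its mechanisms. The exceptional event does not depend on the decoder or on the competing model.

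Equivalent admissible models have the same noiseless laws, by deconvolution, and hence the same decoder image. Thus $\hat z=\phi(z)=\hat f^{-1}(f(z))$ is a $C^\beta$ diffeomorphism carrying each $p_e$ to $\hat p_e$. We call the true model *identifiable* if every equivalent admissible model on $\mathcal G$ satisfies

$$\hat\varepsilon_{\pi(j)}=\pm\varepsilon_j,\qquad \hat z_{\pi(j)}=a_j(z_{\mathrm{Sur}(j)})\,z_j+b_j(z_{\mathrm{Sur}(j)})\qquad\text{for all }j, \tag{2}$$

for some $\pi\in\mathrm{Aut}(\mathcal G)$, constant signs, and functions $a_j\ne0$ and $b_j$.

**Theorem 5.1 (Inherited Identifiability).** *Let $\beta>\nu$ and assume H4. Almost surely, the following holds for every equivalent admissible model on any DAG $\hat{\mathcal G}$. There is a bijection $\pi$ that maps edges of $\mathcal G$ to edges of $\hat{\mathcal G}$ and satisfies $\hat\varepsilon_{\pi(j)}=\pm\varepsilon_j$ for all $j$. If $\hat{\mathcal G}$ has no more edges than $\mathcal G$, then $\pi$ is an isomorphism and (2) holds.*

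**Theorem 5.2 (Obstructions).** *In each case below, the model is almost surely not identifiable, even if its prior is known.*

- *(a) $\beta<\nu$ and there are at least two non-root nodes.*
- *(b) $\beta<\nu+\frac12$, no node is isolated, and either $E\le r$ or some root has the same law in all environments.*
- *(c) $\beta<\nu+1$, $d\ge2$ and $E=1$.*

For $r\ge2$, let $\mathcal S_r$ be the DAG with roots $1,\dots,r$ and leaves $2',\dots,r'$, where $\mathrm{Pa}(i')=\{1,i\}$.

**Theorem 5.3 (Identification through a Common Child).** *Let $\beta>\nu+\frac12$ and $\mathcal G=\mathcal S_r$. With two environments that differ only in the variance of $z_1$, the model is almost surely identifiable.*

**Corollary 5.4 (Environment Complexity).** *Let $E^\ast$ be the least number of environments that gives almost sure identifiability for some choice of root parameters. For a DAG with no isolated nodes and at least two non-roots:*

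| Decoder smoothness | $E^\ast$ |
|---|---|
| $1\le\beta<\nu$ | $\infty$ |
| $\nu<\beta<\nu+\frac12$ | exactly $r+1$ |
| $\nu+\frac12<\beta<\nu+1$ | between $2$ and $r+1$, and exactly $2$ for $\mathcal S_r$ |

The corollary follows directly from the three theorems. Appendix A proves the analytic lemmas, and Appendix B proves the theorems.

## 6 Examples

**Chains.** A chain has one root, so two environments identify it at any length when $\beta>\nu$. Every node except the last is recovered up to an affine map. For comparison, the sufficient-change condition for additive noise in [14] requires at least $6d-4$ environments on a chain.

**Counterfactuals.** If $\mathrm{Sur}(j)=\varnothing$, the coefficients $a_j,b_j$ in (2) are constants. The counterfactual under $\mathrm{do}(z_j=t)$ is the point with $z_j=t$ and all other noises unchanged. By (2), $\phi$ maps it to the counterfactual under $\mathrm{do}(\hat z_{\pi(j)}=a_jt+b_j)$. Both models therefore predict the same observation, although no environment need have acted on $j$.

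**The remaining ambiguity.** For $i\in\mathrm{Sur}(j)$, replace $z_j$ by $z_j+z_i$ and adjust the decoder. This adds a linear term to $\mu_j$ and linearly reparametrizes the mechanisms of the children of $j$. The graph, H3 and the observed laws are preserved. Hence no set $\mathrm{Sur}(j)$ in (2) can be reduced. In particular, the componentwise conclusion of [17, Theorem 5.1] fails at every leaf that has a parent.

## 7 Conclusion

Latent parents can act as environments when the mechanisms are rougher than the decoder. The count $r+1$ is then exact over a window of half a derivative, and both ends of the window are sharp.

These are population results. They give no sample complexity and do not cover mechanisms that are smooth on an open set, such as finite-width networks. We have not determined $E^\ast$ at the thresholds or for general graphs above $\nu+\frac12$. We also do not know whether the antiderivative condition in H2 can be dropped for competitors on the true graph.

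## A Analytic Setup

The exponents $\alpha,\gamma$ are non-integers, and $C,\kappa$ are positive constants that may change between lines. Fix an integer $N>\nu+1$, and let $\Delta_h^N$ be the $N$th forward difference with step $h$. For a mechanism $g$, let $\mathrm{Pa}(g)$ index its arguments and let $\rho_g$ be its spectral density. Lemmas A.1–A.3 assume H3. The smooth summands do not affect their conclusions, so we set them to zero.

**Lemma A.1 (Averaging).** *Almost surely, $g\in C^\alpha$ for all $\alpha<\nu$. Let $c(t,u)$ be a fixed smooth map from an open box around $0$ into the domain of $g$, and suppose that some coordinate of $\partial_tc$ never vanishes. Then almost surely*

$$H(t,u)=\int_0^tg(c(t',u))\,dt'$$

*is $C^\gamma$ for all $\gamma<\nu+\frac12$. Taking coordinate lines gives H2.*

*Proof.* Suppose that smooth centered Gaussian fields $U_k$ satisfy $\operatorname{Var}\partial^bU_k\le C_b4^{k(|b|-\sigma)}$ locally uniformly, for every multi-index $b$. Gaussian moment bounds and Sobolev embedding at scale $2^{-k}$ give $\mathbb E\|\partial^bU_k\|_\infty\le C2^{k(|b|-\sigma+\delta)}$ on compact boxes, for any $\delta>0$. By interpolation, $\sum_k\mathbb E\|U_k\|_{C^\gamma}<\infty$ for $\gamma<\sigma$.

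Write $g=\sum_{k\ge0}g_k$, where $g_k$ carries the frequencies $2^k\le1+|\xi|<2^{k+1}$. The criterion applies to $g_k$ with $\sigma=\nu$, which proves the first claim.

Define $H_k$ from $g_k$ in the same way as $H$, and consider a derivative of order $l$. If it involves $t$, its variance is at most $C4^{k(l-1-\nu)}$. Otherwise it is a sum of terms $\int_0^tw(t')\,\partial^bg_k(c(t',u))\,dt'$ with $|b|\le l$ and $w$ bounded. On the $k$th shell, $\rho_g(\xi)\le C2^{-k(2\nu+m)}e^{-|\xi|^2/4^k}$. Integrating this Gaussian in $\xi$ bounds the variance of each term by

$$C4^{k(l-\nu)}\iint e^{-4^{k-1}|c(t',u)-c(t'',u)|^2}dt'dt''\le C4^{k(l-\nu-1/2)},$$

because $|c(t',u)-c(t'',u)|\ge\kappa|t'-t''|$. The criterion now applies with $\sigma=\nu+\frac12$. □

**Lemma A.2 (Roughness).** *Fix $z\in\mathbb R^d$. Almost surely, the following holds simultaneously for all $v\in\mathbb R^d$ and all real coefficients $(c_g)$. If $u(t)=\sum_gc_g\,g(z+tv)$ is smoother than $\nu$ at $0$, then for each $g$ either $c_g=0$ or $v_{\mathrm{Pa}(g)}=0$.*

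*Proof.* We adapt the classical nowhere-differentiability argument [4]. Fix a mechanism $g_\ast$, an integer $K$ and a rational $\gamma\in(\nu,\nu+1)$. Let $\Theta$ consist of the pairs $(c,v)$ with

$$|c|,\,|v|\le K,\qquad |c_{g_\ast}|,\,|v_{\mathrm{Pa}(g_\ast)}|\ge1/K.$$

This set is compact and has dimension at most $3d$. Choose $\alpha\in(1,\nu)$ with $\gamma-\alpha\le2(\gamma-\nu)$. Put $M=6d+1$ and $Y_h(c,v)=(\Delta_h^Nu(ah))_{0\le a<M}$.

Write $v_\ast=v_{\mathrm{Pa}(g_\ast)}$. For a unit vector $\lambda$ and $h\le1$, independence and rescaling give

$$\operatorname{Var}(\lambda\cdot Y_h)\ge\kappa h^{2\nu}\int_{1\le|\xi|\le2}|e^{i\xi\cdot v_\ast}-1|^{2N}\Big|\sum_a\lambda_ae^{ia\xi\cdot v_\ast}\Big|^2d\xi .$$

The integral is positive and continuous in $(\lambda,v)$, so it is bounded below. Bounding the Gaussian density gives $\mathbb P(|Y_h|\le Ch^\gamma)=O(h^{M(\gamma-\nu)})$, uniformly on $\Theta$.

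Consider the event that all mechanisms have $C^\alpha$ norm at most $K$ on the unit ball around $z$, and that some $(c,v)\in\Theta$ has $|Y_h|\le Kh^\gamma$ for all $h\le1/K$. The differences annihilate the Taylor polynomials at $z$. At distance $O(h)$, the Taylor remainders are $O(h^\alpha)$ and their gradients are $O(h^{\alpha-1})$. Hence $Y_h$ is $Ch^\alpha$-Lipschitz in $(c,v)$.

On this event, some point of a fixed $h^{\gamma-\alpha}$-net of $\Theta$ therefore has $|Y_h|\le Ch^\gamma$. The net has $O(h^{-6d(\gamma-\nu)})$ points. The event thus has probability $O(h^{\gamma-\nu})$ for every small $h$, so it is null. Take the union over $g_\ast$, $K$ and $\gamma$. □

**Lemma A.3 (Roughness after Averaging).** *Suppose that every mechanism has two scalar arguments $(s,y)$, and fix $s_0$. Almost surely, the following holds simultaneously for all weights $w_g\in C^1_c(\mathbb R)$. If*

$$u_w(s)=\sum_g\int w_g(y)\,g(s,y)\,dy$$

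*is smoother than $\nu+\frac12$ at $s_0$, then every $w_g$ is zero.*

*Proof.* Put $X_{h,a}(w)=h^{-\nu-1/2}\Delta_h^Nu_w(s_0+2ah)$. The smoothness hypothesis forces $X_{h,a}(w)\to0$ as $h\to0$, for each $a$. It suffices to exclude this on the set $\mathcal K$ of families supported in $[-K,K]$ with $\|w\|_{C^1}\le K$ and $\|w\|_{L^2}\ge1/K$.

With $\mathcal F$ the Fourier transform, the variance of $\sum_{a<M}\lambda_aX_{h,a}(w)$ is

$$h^{-2\nu-1}\sum_g\iint|e^{ih\xi}-1|^{2N}\Big|\sum_a\lambda_ae^{2iah\xi}\Big|^2|\mathcal Fw_g(\zeta)|^2\rho_g(\xi,\zeta)\,d\xi\,d\zeta .$$

Since $\rho_g\le C|\xi|^{-2\nu-2}$, we have $\operatorname{Var}X_{h,a}(w)\le C\|w\|_{L^2}^2$. For a lower bound, restrict to $h\xi\in[\pi/2,3\pi/2]$ and $|\zeta|\le1/h$, and apply Parseval's identity in both variables. For small $h$, the covariance of $X_h(w)=(X_{h,a}(w))_{a<M}$ is then at least $\kappa_0I$. The constant $\kappa_0>0$ does not depend on $M$ or on $w\in\mathcal K$.

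Expand the weights in the orthonormal sine basis $(e_l)_{l\ge1}$ of $L^2(-K,K)$. The sums $\sum_{g,l}l^2w_{g,l}^2$ are bounded on $\mathcal K$. Hence $\mathcal K$ is totally bounded for the norm $\|w\|_\ast^2=\sum_{g,l}l^{3/2}w_{g,l}^2$. By Cauchy–Schwarz,

$$|X_h(w)|\le B_h\|w\|_\ast,\qquad B_h^2=\sum_{a,g,l}l^{-3/2}X_{h,a}(e_{g,l})^2,\qquad \mathbb EB_h^2\le CM,$$

where $e_{g,l}$ places $e_l$ in position $g$.

Let $\delta^2=\kappa_0/8$, fix $L>0$, and take a finite $(\delta/L)$-net $\mathcal N\subset\mathcal K$. If $B_h\le L\sqrt M$ and some $w\in\mathcal K$ has $|X_h(w)|\le\delta\sqrt M$, then some net point has $|X_h|^2\le\kappa_0M/2$. By Fatou's lemma, the probability that $X_h(w)\to0$ for some $w\in\mathcal K$ is at most

$$C/L^2+|\mathcal N|\,\mathbb P(\chi^2_M\le M/2).$$

Let $M\to\infty$, and then let $L\to\infty$. □

**Lemma A.4 (Linearization).** *Let $1<\alpha<\gamma\le\alpha+1$. Let $\theta(s,y)$ be a vector-valued $C^\alpha$ function, and let $\Gamma(s,y,\theta)=\omega(s,y)\,\Pi(s,y,\theta)$ with $\omega\in C^\gamma$ and $\Pi$ smooth. Then, locally uniformly in $(s,y)$,*

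$$\Gamma(s+h,y,\theta(s+h,y))=P_{s,y}(h)+\partial_\theta\Gamma(s,y,\theta(s,y))\cdot\theta(s+h,y)+O(|h|^\gamma),$$

*where $P_{s,y}$ is a polynomial of degree below $\gamma$ whose coefficients are continuous in $(s,y)$.*

*Proof.* Write $\theta(s+h,y)=T(h)+R(h)$, where $T$ is the Taylor polynomial and $R=O(|h|^\alpha)$. Since $\partial_\theta\Gamma$ is locally Lipschitz, the left side equals

$$\Gamma(s+h,y,T(h))+\partial_\theta\Gamma(s,y,\theta(s,y))\cdot R(h)+O(|h|^{\alpha+1}).$$

The first term is $C^\gamma$ in $h$. Expand it, and substitute $R=\theta(s+h,y)-T$. □

## B Full Proofs

Densities without a subscript refer to environment $0$, where a root satisfies (1) with constant $\mu_i,\ell_i$. The derivatives of the log-density with respect to the mechanism values are the scores

$$S_{\mu_j}=e^{-\ell_j}\varepsilon_j,\qquad S_{\ell_j}=\varepsilon_j^2-1 .$$

For index sets of equal size, $\hat z_{\hat A}$ is a function of $z_A$ if and only if $z_A$ is a function of $\hat z_{\hat A}$. Indeed, the inverse of a block triangular Jacobian is block triangular. We call $(A,\hat A)$ *matched* if this holds and both sets are closed under taking parents.

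For a matched pair, write $z=(s,y)$ with $s=z_A$. Then $\phi(s,y)=(\psi(s),\phi_s(y))$, where $\psi$ and $\phi_s$ are diffeomorphisms. Dividing the joint change-of-variables formula by the marginal one gives

$$p(y\mid s)=\hat p(\phi_s(y)\mid\psi(s))\,|\det D\phi_s(y)|. \tag{3}$$

We work on the almost sure event where H2 holds and Lemma A.2 holds at all rational points. For $\mathcal S_r$, we also require Lemma A.3 at all rational points.

### B.1 Proof of Theorem 5.1

**Lemma B.1 (Root Layer).** *If the condition in H4 holds for a root $i$, then $\hat\varepsilon_k=\pm\varepsilon_i$ for some root $k$ of $\hat{\mathcal G}$.*

*Proof.* The map $\phi$ preserves likelihood ratios. Hence $(z_i-m_i)^2$ is a sum of univariate quadratics in the roots of $\hat{\mathcal G}$. Its minimum is zero, so it equals $\sum_{k\in I}c_k(\hat z_k-\hat m_k)^2$ with all $c_k>0$. Its zero set has codimension one, so $I=\{k\}$.

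Thus $\sqrt{c_k}\,|\hat z_k-\hat m_k|=|z_i-m_i|$. Since $\phi$ is $C^1$, the same sign applies on both sides of the zero set, and $\hat z_k$ is affine in $z_i$. Standardizing gives the claim. □

**Lemma B.2 (Propagation).** *Let $\beta>\nu$ and let $(A,\hat A)$ be matched. Let $j\notin A$ be a non-root with $\mathrm{Pa}(j)\subset A$. Then there is $k\notin\hat A$ with $\widehat{\mathrm{Pa}}(k)\subset\hat A$ such that $\hat\varepsilon_k=\pm\varepsilon_j$. Moreover, $z_{\mathrm{Pa}(j)}$ is a function of $\hat z_{\widehat{\mathrm{Pa}}(k)}$.*

*Proof.* Let $F$ be the set of nodes outside $A$ whose parents all lie in $A$, and define $\hat F$ likewise. Fix a rational $s_0$ and a test function $\tau\in C_c^\infty$. By (3),

$$I(s):=\int\tau(\phi_s(y))\,p(y\mid s)\,dy=\int\tau(\hat y)\,\hat p(\hat y\mid\psi(s))\,d\hat y .$$

Write $\equiv$ for equality up to a function smoother than $\nu$ at $s_0$.

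**Isolating the next layer.** Choose $\nu<\gamma<\min(\beta,\nu+1)$, and choose $\alpha<\nu$ close to $\nu$. Apply Lemma A.4 with $\omega=\tau(\phi_s(y))$ and with $\theta$ the mechanisms of the nodes outside $A$. For $s$ near $s_0$, the integrand is supported in a fixed compact set. Hence

$$I(s)\equiv\sum_g\int w_g(y)\,g(s,y)\,dy,\qquad w_g(y)=\tau(\phi_{s_0}(y))\,S_g(s_0,y)\,p(y\mid s_0).$$

Each $w_g$ is in $C^1_c$. If $g$ belongs to a node outside $F$, one of its arguments is a coordinate of $y$. Integrating by parts in that coordinate and using H2 shows that its term is smoother than $\nu$.

Apply the same argument to the second integral in the variable $\hat s$, and then substitute $\hat s=\psi(s)$. We obtain

$$\sum_{g\text{ of }F}c_g\,g(s)\equiv\sum_{\hat g\text{ of }\hat F}\hat c_{\hat g}\,\hat g(\psi(s)), \tag{4}$$

where $c_g=\mathbb E[\tau S_g\mid s_0]$ and $\hat c_{\hat g}=\mathbb E[\tau\hat S_{\hat g}\mid s_0]$.

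**Matching the noise.** Let $g\in\{\mu_j,\ell_j\}$. Suppose that, on the fiber $s=s_0$, the score $S_g$ is outside the span of the finitely many scores of $\hat F$. Then some $\tau$ makes every $\hat c_{\hat g}$ zero and $c_g$ nonzero. Equation (4) then contradicts Lemma A.2 with $v=(1,\dots,1)$.

On this fiber, both $\varepsilon_j$ and $\varepsilon_j^2-1$ are therefore linear combinations of the functions $\hat\varepsilon_k$ and $\hat\varepsilon_k^2-1$ for $k\in\hat F$. The vector $(\hat\varepsilon_k)_{k\in\hat F}$ takes every value, so squaring the first combination gives a polynomial identity. Its quartic terms show that the first combination is linear. Its cross terms show that only one $k$ occurs. Both noises have unit conditional variance, so $\varepsilon_j=\pm\hat\varepsilon_k$ on the fiber.

For each $k$ and each sign, the set of $s$ on whose fiber this identity holds is closed. These finitely many sets are disjoint, and their union contains every rational point. By connectedness, one of them is the whole space.

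**Matching the parents.** We now have $\hat z_k=a(s)z_j+b(s)$, with $\log|a|=\hat\ell_k\circ\phi-\ell_j$. The function $a$ is the difference between the values of $\hat z_k$ at $z_j=1$ and at $z_j=0$. It is therefore $C^\beta$.

Fix a rational $z$ and an index $l\notin\widehat{\mathrm{Pa}}(k)$. Let $c(t)$ be the preimage under $\phi$ of the $l$th coordinate line through $\phi(z)$, and put $v=c'(0)$. Along this curve $\hat\ell_k\circ\phi$ is constant, so $\ell_j(c(t))$ is $C^\beta$.

Write $\ell_j=T+R$, where $T$ is the Taylor polynomial at $z$. Since $|\nabla R(z')|=O(|z'-z|^{\alpha-1})$,

$$\ell_j(z+tv)=T(z+tv)+\ell_j(c(t))-T(c(t))+O\big(|t|^{\alpha-1+\min(\beta,2)}\big).$$

The last exponent exceeds $\nu$ when $\alpha$ is close to $\nu$. Lemma A.2 gives $v_{\mathrm{Pa}(j)}=0$. By continuity, $\partial z_{\mathrm{Pa}(j)}/\partial\hat z_l=0$ everywhere. □

**Induction step.** Lemma B.1 gives an injection $\pi$ on $L_0$, and $(L_0,\pi(L_0))$ is matched. Take the non-roots in topological order, apply Lemma B.2, and set $\pi(j)=k$. Since $\hat z_k=a(s)z_j+b(s)$, the pair $(A\cup\{j\},\hat A\cup\{k\})$ is again matched. This produces a bijection $\pi$ that matches all the noises.

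**Graph and latent variables.** Relabel so that $\pi$ is the identity. Then $\phi$ is triangular, so $\partial z_i/\partial\hat z_i\ne0$. The last part of Lemma B.2 forces $\mathrm{Pa}(j)\subset\widehat{\mathrm{Pa}}(j)$.

If $\hat{\mathcal G}$ has no more edges than $\mathcal G$, these inclusions are equalities, and each $\hat z_{\mathrm{Pa}(j)}$ is a function of $z_{\mathrm{Pa}(j)}$. By (1), the coefficients in $\hat z_j=a_jz_j+b_j$ depend only on $z_{\mathrm{Pa}(j)}$. For each child $k$ of $j$, the variable $\hat z_j$ also depends only on $z_{\mathrm{Pa}(k)}$. Intersecting these index sets gives (2). □

### B.2 Proof of Theorem 5.2

In each case we construct a $C^\beta$ diffeomorphism $\Psi$ that preserves every $p_e$. The original prior with decoder $f\circ\Psi^{-1}$ is then an equivalent admissible model.

**Part (a).** The map $z\mapsto\varepsilon(z)$ is a $C^\beta$ diffeomorphism because $\beta<\nu$. Let $\Psi$ rotate two non-root noises by $45^\circ$ and fix the others. This preserves every $p_e$ and violates (2). The same construction works for any mechanisms that are as smooth as the decoder.

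**Local twists.** A *twist* about a point $x^0$ rotates the first two coordinates about $x^0$ by an angle that is a smooth bump function of $|x-x^0|^2$. It preserves Lebesgue measure and the other coordinates, and its support can be arbitrarily small.

In parts (b) and (c), $\Psi$ is a nontrivial twist in a suitable chart, extended by the identity. Such a map violates (2). Indeed, a signed permutation of the noises that is the identity on an open set is the identity everywhere.

**Part (c).** We use the Dacorogna–Moser theorem [3]. For non-integer $\alpha>0$, every positive $C^\alpha$ function of mean one on a closed ball is the Jacobian determinant of a $C^{\alpha+1}$ diffeomorphism of that ball. Apply it to a multiple of $p_0$, with $\beta-1<\alpha<\nu$. The density is constant in the resulting chart, so a twist preserves it.

**Part (b).** The log-ratios $\Lambda=(\log(p_e/p_0))_{e\ge1}$ are polynomials in the roots. Under either hypothesis, $D\Lambda$ has rank below $r$ everywhere. Near a point of maximal rank, choose a smooth nonvanishing vector field $v$ on the root space with $D\Lambda\,v=0$. After shrinking the neighborhood, each component of $v$ is either identically zero or nowhere zero.

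Let $W$ consist of the roots with a nonzero component and all their descendants. Extend $v$ by setting $v_j=1$ for the non-roots in $W$ and $v_j=0$ for the other non-roots. Since no node is isolated, $W$ contains a non-root $j_0$.

The fields $v$ and $\partial/\partial z_{j_0}$ commute and are linearly independent. Hence there is a smooth nonrandom chart $z=c(t,u)$ on a box around $0$ in which they are $\partial_t$ and $\partial_{u_1}$. In this chart, $p_e$ has density $q\,b_e$, where

$$q=|\det Dc|\prod_{k\in W}p(z_k\mid z_{\mathrm{Pa}(k)}),\qquad b_e=\frac{p_e}{p_0}\prod_{k\notin W}p(z_k\mid z_{\mathrm{Pa}(k)}).$$

The complement of $W$ is closed under taking parents. Both fields annihilate its coordinates and $\Lambda$, so $b_e$ depends on neither $t$ nor $u_1$.

Choose $\max(\beta,\nu)<\gamma<\nu+\frac12$, and choose $\alpha<\nu$ close to $\nu$. We claim that $Q(t,u)=\int_0^tq(t',u)\,dt'$ is $C^\gamma$.

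The function $q$ is a smooth function of $(t,u,\theta)$, where $\theta$ lists the mechanisms of the non-roots in $W$. Each such node has a parent in $W$, and that parent's coordinate has nonvanishing $t$-derivative. By Lemma A.1, $H=\int_0^t\theta\,dt'$ is $C^\gamma$ almost surely.

Split the integral defining $Q(t+h_0,u+h)$ at $t$. Since $q\in C^\alpha$, the part from $t$ to $t+h_0$ is a polynomial plus $O(|(h_0,h)|^{\alpha+1})$. By Lemma A.4, the part from $0$ to $t$ equals, up to a polynomial and $O(|h|^\gamma)$,

$$\int_0^tw(t')\cdot\theta(t',u+h)\,dt'=w(t)\cdot H(t,u+h)-\int_0^tw'(t')\cdot H(t',u+h)\,dt',$$

with $w\in C^1$. This too is a polynomial plus $O(|h|^\gamma)$. All coefficients and error constants are locally bounded in $(t,u)$.

Campanato's converse to Taylor's theorem [2] states that, for non-integer $\gamma$, a continuous function is $C^\gamma$ if it has approximations by polynomials of degree below $\gamma$ with locally uniform error $O(|h|^\gamma)$. This proves the claim.

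Since $\partial_tQ=q>0$, the map $(t,u)\mapsto(Q,u)$ is a $C^\gamma$ chart. In it, $p_e$ has density $b_e(u_2,\dots,u_{d-1})$. A twist in the $(Q,u_1)$ plane preserves all these densities. □

### B.3 Proof of Theorem 5.3

Consider an equivalent admissible model on $\mathcal S_r$. Lemma B.1 gives a root $k_1$ with $\hat\varepsilon_{k_1}=\pm\varepsilon_1$. We use the matched pair $(\{1\},\{k_1\})$, with $s=z_1$.

**The Jacobian.** Put $J(s,y)=|\det D\phi_s(y)|$. By (3), $J$ is $C^\alpha$ for all $\alpha<\nu$. For $w\in C^1_c$, the function $s\mapsto\int wJ\,dy=\int w(\phi_s^{-1}(\hat y))\,d\hat y$ has derivative

$$\int\nabla w(y)\cdot(\partial_s\phi_s^{-1})(\phi_s(y))\,|\det D\phi_s(y)|\,dy .$$

This derivative is $C^{\beta-1}$ in $s$. Hence $\int wJ\,dy$ is $C^\beta$ in $s$.

**Testing the leaves.** As in [14, 15], we use that a log-density with Gaussian conditionals is quadratic in the leaves. Let $\tau$ be a third-order partial derivative of a $C_c^\infty$ function, taken in the leaf coordinates of $\hat y$. Then $\int\tau(\hat y)\log\hat p(\hat y\mid\psi(s))\,d\hat y=0$. By (3),

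$$\int\tau(\phi_s(y))\,\big[\log p(y\mid s)-\log J(s,y)\big]\,J(s,y)\,dy=0\qquad\text{for all }s .$$

Fix a rational $s_0$ and an exponent $\nu+\frac12<\gamma<\min(\beta,\nu+1)$. Apply Lemma A.4 with $\alpha$ close to $\nu$ and with $\theta$ consisting of the mechanisms and $J$. The term linear in $J$ is $C^\beta$ by the previous step. Therefore

$$s\mapsto\sum_g\int\tau(\phi_{s_0}(y))\,J(s_0,y)\,S_g(s_0,y)\,g(s,y)\,dy$$

is $\gamma$-smooth at $s_0$.

A mechanism $g$ of the leaf $i'$ depends on $y$ only through $z_i$. Integrating out the other coordinates leaves a $C^1_c$ weight in $z_i$, and Lemma A.3 shows that this weight vanishes. Multiply it by $z_i^l$, integrate, and change variables to get

$$\int\tau(\hat y)\,z_i^l\,S_g\;d\hat y=0\qquad\text{for all }l\ge0 .$$

Thus all third leaf derivatives of the continuous function $z_i^lS_g$ vanish as distributions. By mollification, on each slice where the roots of $\hat z$ are fixed and $s=s_0$, this function is a polynomial of degree at most two in the leaves.

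**The root block.** On such a slice, at least one of $S_{\mu_{i'}}$ and $S_{\ell_{i'}}$ is a nonzero polynomial $U$. The functions $z_i^lU$ lie in a finite-dimensional space. Hence $z_i$ satisfies a nonzero polynomial equation with constant coefficients on the dense set $\{U\ne0\}$. By continuity and connectedness, $z_i$ is constant on the slice.

Rational values of $s_0$ are dense, so $z_{L_0}$ is a function of $\hat z_{L_0}$. The pair $(L_0,L_0)$ is therefore matched.

**Individual nodes.** Apply Lemma B.2 to this pair and to each leaf. It gives a permutation $\pi$ of the leaves with $\hat\varepsilon_{\pi(i')}=\pm\varepsilon_{i'}$. It also shows that $(z_1,z_i)$ and the two parents of $\pi(i')$ determine each other. One of these parents must be $k_1$, because $z_1$ is affine in $\hat z_{k_1}$. Call the other parent $\pi(i)$, and put $\pi(1)=k_1$.

For fixed $z_1$, the map $z_i\mapsto\hat z_{\pi(i)}$ is a diffeomorphism of the line that carries one fixed Gaussian law to another. It is monotone, so comparing quantiles gives $\hat\varepsilon_{\pi(i)}=\pm\varepsilon_i$. The sign is constant in $z_1$ by continuity.

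Thus $\pi$ is injective and preserves parent sets, so it is an automorphism. Since $\mathrm{Sur}(i')=\{1,i\}$, equation (1) gives (2). □
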